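\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{\mathsf{Var}}
\DeclareMathOperator{\Cov}{\mathsf{Cov}}
\DeclareMathOperator{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Rho}{\boldsymbol{\rho}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\JJ}{\mathsf{J}}

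\allowdisplaybreaks
\title{Distributed Estimation of Gaussian Correlations\\ with Separate Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $d$ encoders, each holding unlimited samples of one of $d$ independent Gaussian covariates, and a decoder who holds the corresponding samples of a response. The encoders send $k$ bits in total without hearing one another, and the decoder estimates the $d$ correlations. Let $\sigma^2$ be the fraction of the response variance that the covariates do not explain. In units of $d^2/(2k\ln 2)$, Hadar and Shayevitz obtained a mean squared error of about $1$ by estimating each correlation on its own, and of $\sigma^2$ with a single encoder that sees all the covariates. We ask how much of this gain survives when the encoders are separate. We show that as $d$ and $k/d^2$ grow, the minimax error converges to
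$\inf_{u>0} u\left(\sigma^2+1/(e^u-1)\right)$.
If $\sigma^2\ge 1/2$ this equals $1$, and it is optimal for each encoder to send the index of her largest sample. Below this threshold it is strictly better to quantize a common set of samples at a positive rate. For small $\sigma^2$ the error exceeds that of the single encoder by a factor of order $\ln(1/\sigma^2)$, for every $d\ge3$. We also determine the local minimax error around any correlation vector with small entries. The converse rests on an inequality of Stam type, in which the noise variances allotted to the summands are constrained in $\ell_2$ instead of $\ell_1$.
\end{abstract}

\section{Introduction and Main Results}
In multiple regression, measuring one covariate helps in estimating the effects of the others, since whatever it explains no longer acts as noise. When the covariates are recorded far from the response, this help has to be paid for in communication. When they are also recorded far from each other, a problem of coordination arises as well. Each terminal would like to report on the samples that are most informative for its own coefficient, but it can remove noise for the other terminals only on the samples that they chose.

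We study this problem in the following setup. Let $X_1,\ldots,X_d,Z$ be independent standard normal random variables, and let
\begin{align}\label{eq:model}
Y=\sum_{\ell=1}^d\rho_\ell X_\ell+\sigma Z,\qquad \sigma^2=1-\|\Rho\|^2 .
\end{align}
The vector $\Rho=(\rho_1,\ldots,\rho_d)$ of correlations between $Y$ and the $X_\ell$ is unknown. An unlimited number of i.i.d.\ samples is drawn from~\eqref{eq:model}. The $\ell$-th encoder, whom we call Alice~$\ell$, sees only the samples of $X_\ell$, and Bob sees only those of $Y$. Each Alice sends Bob one message without hearing the others, and the messages have $k$ bits in total on average. Bob then outputs an estimate $\hat\Rho$. We measure performance by the \emph{normalized risk}
\begin{align}
\frac{2k\ln2}{d^2}\,\E\|\hat\Rho-\Rho\|^2 .
\end{align}

Two benchmarks are due to Hadar and Shayevitz~\cite{HS}. In their \emph{scalar method}, Alice~$\ell$ sends the index of the largest of $2^{k/d}$ samples, and Bob estimates $\rho_\ell$ from his sample at that index. Its normalized risk tends to $1-\|\Rho\|^2/d$. They then show that a single encoder who sees all of $X_1,\ldots,X_d$ can do better: the normalized risk of their stopping set estimator tends to $\sigma^2$ (see the proof of~\cite[Theorem~4]{HS}). Separate encoders can run the first method but not the second. Can they obtain any of the gain?

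We answer this question exactly when there are many encoders. Suppose it is known that $\sigma^2\le v$. In Corollary~\ref{cor:global} we show that as $d\to\infty$ and $k/d^2\to\infty$,
\begin{align}\label{eq:main}
\inf\sup\E\|\hat\Rho-\Rho\|^2=\frac{d^2}{2k\ln2}\left(\psi(v)+o(1)\right),
\end{align}
where
\begin{align}\label{eq:psi}
\psi(v)\triangleq\inf_{u>0}\;u\left(v+\frac1{e^u-1}\right).
\end{align}
The function $\psi$ has a threshold at $1/2$. For $v\ge1/2$ it equals $1$. Thus, if the covariates may explain as little as half of the variance of $Y$, then none of the gain survives and the scalar method is asymptotically minimax. For $v<1/2$ we have $2v\le\psi(v)<1$, and the optimum is attained by quantizing a common block of samples at a positive rate (Theorem~\ref{thm:ach}). The loss is caused by the lack of coordination alone. If the Alices hear each other and may speak twice, then $\sigma^2$ is attainable again (Proposition~\ref{pr:two}).

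The main work is in the converse (Section~\ref{s:many}), which is non-asymptotic and local. It shows that around any $\Rho$ with small entries, the minimax normalized risk is given by a single-letter expression $\Psi(\Rho)$, up to a factor of $(1+2\|\Rho\|_\infty/\sigma^2)^2$. This expression never exceeds $1$, and the threshold takes the general form
\begin{align}
\Psi(\Rho)=1\quad\Longleftrightarrow\quad d\sum_{\ell=1}^d\rho_\ell^4\le\sigma^4 .
\end{align}
To prove the converse, we must show that what the Alices leave undescribed disturbs Bob as much as Gaussian noise would. The central limit theorem does not apply, since the number of samples may be arbitrarily larger than $d$ and the codes may have any structure. We use instead an inequality for the Fisher information of a sum (Theorem~\ref{thm:stam}) that holds in every dimension and has no error term.

Finally, in Section~\ref{s:weak} we fix the number of encoders and let the noise be weak. For every $d\ge3$, the minimax normalized risk for large $k$ lies between
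\begin{align}
\left(1-\frac2d-o(1)\right)v\ln\frac1v\qquad\text{and}\qquad(1+o(1))\,v\ln\frac1v
\end{align}
as $v\to0$. Hence the price of separation is unbounded already for three encoders.

\subsection{Related Work}
Estimation from compressed remote data goes back to Zhang and Berger~\cite{ZB}; see the survey by Han and Amari~\cite{HA}. The estimator of Subsection~\ref{ss:common} is of the test channel type used in that literature, and our contribution is the proof that it is optimal. For $d=1$, Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS} showed that the max estimator of~\cite{HS} is asymptotically minimax, even among interactive protocols. They also used common randomness to move a Fisher information bound from zero correlation to other correlations, and Lemma~\ref{lm:fisher} adapts this idea. Applying their bound after revealing the other covariates to Bob leads to the constant $\sigma^2$, so it cannot detect the price of separation.

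Sahasranand and Tyagi~\cite{ST} studied the order of the communication needed when one party holds a vector and the other a scalar. Rahmani, Yassaee and Aref~\cite{RYA} treated covariance estimation with the features split among several agents, and obtained bounds that are tight up to logarithmic factors in the worst case over sub-Gaussian distributions. Tan and Han~\cite{TH} considered the sparse version of that problem, and Hill and Slawski~\cite{HiS} analyzed regression from one-bit quantized data. To our knowledge, none of these works gives the constant in~\eqref{eq:main} or its dependence on the residual variance. Structured codes are known to beat independent quantization when a decoder is interested in a sum of sources; see K\"orner and Marton~\cite{KM} and Krithivasan and Pradhan~\cite{KP}. Our converse covers such codes.

Theorem~\ref{thm:stam} is related to Stam's inequality~\cite{Stam} and its matrix form~\cite{Zamir}. The tools in its proof are familiar from Fisher information proofs of the central limit theorem: Hermite expansions were used by Brown~\cite{Brown}, and projections of scores and orthogonal decompositions by Johnson and Barron~\cite{JB} and by Madiman and Barron~\cite{MB}. A conditional limit theorem of this kind was recently given by Ye and Yao~\cite{YY} under log-concavity, an assumption that is not available for arbitrary encoders.

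\subsection{Notations and preliminaries}
We write $[d]=\{1,\ldots,d\}$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $\Id$, and $\preceq$ is the positive semidefinite order. Entropy and mutual information are in nats.

A \emph{$k$-bit scheme} chooses any finite number $n$ of samples, which we collect in vectors $\bX_1,\ldots,\bX_d,\bY\in\mathbb{R}^n$. All parties may share randomness that is independent of the data. The message $M_\ell$ is a function of $\bX_\ell$ and the shared randomness. It is written in a prefix-free code, and the expected lengths add up to at most $k$. We write $M=(M_1,\ldots,M_d)$, and $M_{-\ell}$ for all the messages but the $\ell$-th. For a set $\Theta$ of correlation vectors, let
\begin{align}
r_k(\Theta)\triangleq\frac{2k\ln2}{d^2}\,\inf\,\sup_{\Rho\in\Theta}\E\|\hat\Rho-\Rho\|^2,
\end{align}
where the infimum is over all $k$-bit schemes and estimators. The sets we use are $\Theta_v=\{\Rho:0\le\sigma^2\le v\}$ and $\Theta(\Rho^0,h)=\{\Rho\in\Theta_1:\|\Rho-\Rho^0\|\le h\}$. For a center $\Rho^0$ we put $\sigma_0^2=1-\|\Rho^0\|^2$, and always assume that $\sigma_0>0$.

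For a random vector $\bU$ with finite second moments, $\mmse(\bU|T)$ is the matrix $\E\Cov(\bU|T)$. If $\bZ\sim\mathcal N(0,t\Id)$ is independent of $(\bU,T)$, then $\bS=t^{-1}\E(\bZ|\bU+\bZ,T)$ is minus the gradient of the log-density of $\bU+\bZ$ given $T$. The conditional Fisher information matrix under translation is therefore
\begin{align}\label{eq:J}
\JJ(\bU+\bZ|T)\triangleq\E\bS\bS^T=t^{-1}\Id-t^{-2}\mmse(\bU|\bU+\bZ,T).
\end{align}
If $(\bU',T')$ is independent of $(\bU,T,\bZ)$, then
\begin{align}\label{eq:Jmono}
\JJ(\bU+\bZ+\bU'|T,T')\preceq\JJ(\bU+\bZ|T),
\end{align}
because the vector $\bS$ on the left is a conditional expectation of the one on the right.

We denote by $F_\ell(\Rho)$ the Fisher information of $\rho_\ell$ from $(M,\bY)$, with the other correlations held fixed. For $\|\Rho\|<1$ the pair $(M,\bY)$ is a statistic of a smooth nondegenerate Gaussian family, so its score is the conditional expectation of the Gaussian score, and the van Trees inequality~\cite{GL} applies. We use it in the following form. The \emph{sine prior} on $(a,a+\delta)$ has density $\frac2\delta\sin^2(\pi(x-a)/\delta)$. If $\rho_\ell$ has this prior, the other correlations are fixed, and $F_\ell\le F$ on the interval, then every estimator satisfies
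\begin{align}\label{eq:vt}
\E(\hat\rho_\ell-\rho_\ell)^2\ge\frac1{F+4\pi^2/\delta^2}.
\end{align}

Each of our lower bounds is a convex decreasing function of $k$, and bounds the average risk under a prior that does not depend on the scheme. By conditioning on the shared randomness and using Jensen's inequality, it is enough to prove them for deterministic encoders satisfying\footnote{The bounds also cover schemes that use infinitely many samples. Restrict Bob to his first $n$ samples, regard the later samples of the Alices as shared randomness, and let $n\to\infty$ using martingale convergence of the posterior mean.}
\begin{align}\label{eq:budget}
\sum_{\ell=1}^d H(M_\ell)\le k\ln2 .
\end{align}

\section{Estimating with separate encoders}\label{s:est}
In the scalar method each Alice selects a sample on which her own covariate is very large. The other covariates are unknown to Bob on that sample, and act as noise. In this section we consider the alternative of giving up the selection, so that all the Alices can describe the same samples.

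\subsection{Common-sample estimator}\label{ss:common}
Fix $n>d+1$ and a vector $\bu\in(0,\infty)^d$, and let $x_\ell=1-e^{-u_\ell}$. Alice~$\ell$ conveys to Bob the noisy copy
\begin{align}
\bU_\ell=\sqrt{x_\ell}\,\bX_\ell+\sqrt{1-x_\ell}\,\bG_\ell,
\end{align}
where the $\bG_\ell$ are independent standard normal vectors. The mutual information between $\bX_\ell$ and $\bU_\ell$ is $b=nu_\ell/(2\ln2)$ bits. By the strong functional representation lemma of Li and El Gamal~\cite{LE}, with shared randomness such a channel can be simulated exactly using at most $b+\log_2(b+1)+5$ bits on average.

The vectors $\bU_\ell$ are independent and standard normal. Moreover, $\bY$ equals $\sum_\ell\rho_\ell\sqrt{x_\ell}\,\bU_\ell$ plus independent white Gaussian noise of variance $1-\sum_j\rho_j^2x_j$. Bob regresses $\bY$ on the matrix $\bU=[\bU_1,\ldots,\bU_d]$ by least squares, and obtains $\hat\rho_\ell$ by dividing the $\ell$-th coefficient by $\sqrt{x_\ell}$. Since $\E(\bU^T\bU)^{-1}=\Id/(n-d-1)$, this estimator is unbiased with
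\begin{align}\label{eq:f}
\Var\hat\rho_\ell=\frac1{(n-d-1)f_\ell(\bu;\Rho)},\qquad
f_\ell(\bu;\Rho)\triangleq\frac{1-e^{-u_\ell}}{\sigma^2+\sum_j\rho_j^2e^{-u_j}} .
\end{align}

\begin{theorem}\label{thm:ach}
Fix $u>0$, let $u_1=\cdots=u_d=u$, and take the largest $n$ for which the above cost is at most $k$ bits. As $k/d^2\to\infty$, whether or not $d$ is fixed,
\begin{align}\label{eq:ach}
\E\|\hat\Rho-\Rho\|^2=\frac{d^2}{2k\ln2}\;u\left(\sigma^2+\frac1{e^u-1}\right)(1+o(1))
\end{align}
uniformly in $\Rho$. Consequently $\limsup r_k(\Theta_v)\le\psi(v)$.
\end{theorem}
\begin{proof}
We have $n=\frac{2k\ln2}{du}(1-o(1))$, so $n/d\to\infty$. With equal rates, $1/f_\ell=\sigma^2+1/(e^u-1)$. Now sum~\eqref{eq:f} over $\ell$.
\end{proof}

Shared randomness is not needed for this conclusion when $d\to\infty$; see Appendix~\ref{apn:det}.

Let us examine $\psi$. The expression minimized in~\eqref{eq:psi} equals
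\begin{align}
\frac u2\coth\frac u2-\left(\frac12-v\right)u .
\end{align}
The first term is at least $1$, and is $1+O(u^2)$ near zero. Hence $\psi(v)=1$ for $v\ge1/2$, while for $v<1/2$ the infimum is smaller than $1$ and is attained at a positive $u$. As $\psi$ is concave and nonnegative, we get $\psi(v)\ge 2v$ for $v\le1/2$. For $v<1$ and $L=\ln(1/v)$ we also have
\begin{align}\label{eq:psismall}
vL\le\psi(v)\le v\left(1+\frac1L\right)\left(L+\ln(1+L)\right).
\end{align}
The upper bound follows by taking $e^u-1=L/v$. For the lower bound, note that $uv\ge vL$ if $u\ge L$, and $u/(e^u-1)\ge L/(e^L-1)\ge vL$ otherwise.

\begin{example}
Suppose the covariates explain $90\%$ of the variance, and $d$ is large. The normalized risk is $1$ for the scalar method and $0.1$ for the single encoder of~\cite{HS}. The common-sample estimator attains $\psi(0.1)\approx0.456$, with each Alice spending about $2.3$ bits per sample.
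\end{example}

\subsection{Unequal rates}
If $\Rho$ is approximately known, it may pay to describe the stronger covariates more finely, and to use different rates on different blocks. A \emph{design} is a finite list of pairs $(n_i,\bu_i)$, with relative block lengths $n_i>0$ and rate vectors $\bu_i\in(0,\infty)^d$. Define
\begin{align}\label{eq:Psi}
\Psi(\Rho)\triangleq\inf_{\text{designs}}\;\frac1{d^2}\Big(\sum_in_i\|\bu_i\|_1\Big)\sum_{\ell=1}^d\frac1{\sum_in_if_\ell(\bu_i;\Rho)} .
\end{align}

\begin{proposition}\label{pr:localach}
For fixed $d$, $\Rho^0$ and $h$,
\begin{align}
\limsup_{k\to\infty}r_k(\Theta(\Rho^0,h))\le\left(1+2h/\sigma_0^2\right)\Psi(\Rho^0).
\end{align}
\end{proposition}
\begin{proof}
Given a design, run the common-sample estimator on disjoint blocks of lengths $\lfloor\nu n_i\rfloor$. This takes $\frac{\nu}{2\ln2}\sum_in_i\|\bu_i\|_1+O(\ln\nu)$ bits as $\nu\to\infty$. Average the estimates of $\rho_\ell$ with weights proportional to $n_if_\ell(\bu_i;\Rho^0)$. By~\eqref{eq:f}, the variance at $\Rho^0$ is $(1+o(1))/(\nu\sum_in_if_\ell(\bu_i;\Rho^0))$. The denominator of $f_\ell$ is $1-\sum_j\rho_j^2x_j$. It is at least $\sigma_0^2$ at $\Rho^0$, and changes by at most $\|\Rho-\Rho^0\|\|\Rho+\Rho^0\|\le2h$ over $\Theta(\Rho^0,h)$.
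\end{proof}

Note that $f_\ell((s,\ldots,s);\Rho)/s\to1$ as $s\to0$. Appending the pair $(b/s,(s,\ldots,s))$ to a design and letting $s\to0$, we find that for every $b>0$,
\begin{align}\label{eq:append}
\sum_{\ell=1}^d\frac1{b+\sum_in_if_\ell(\bu_i;\Rho)}\ge\frac{d^2\,\Psi(\Rho)}{db+\sum_in_i\|\bu_i\|_1}.
\end{align}
By continuity, this remains true when some of the rates are zero.

\begin{proposition}\label{pr:Psi}
Let $\|\Rho\|<1$.
\begin{enumerate}[label=(\roman*)]
\item $\Psi(\Rho)\le\psi(\sigma^2)$, with equality if $|\rho_1|=\cdots=|\rho_d|$.
\item $\Psi(\Rho)=1$ if $d\sum_\ell\rho_\ell^4\le\sigma^4$, and $\Psi(\Rho)<1$ otherwise.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{apn:Psi}.
\end{proof}

\subsection{Two-round estimator}
For comparison, suppose in this subsection only that the Alices hear each other and speak twice. They can then imitate the single encoder of~\cite{HS}. Give each Alice her own block of $2^{k_1}$ samples, the blocks being disjoint. In the first round, Alice~$\ell$ announces the index $J_\ell$ of her largest sample in her block. In the second round, each Alice $j\ne\ell$ announces $q((\bX_j)_{J_\ell})$, where $q$ is an optimal $k_2$-bit quantizer for a standard normal variable, so that $\E(X|q(X))=q(X)$. Let $\mu$ be the mean of the maximum of $2^{k_1}$ independent standard normal variables. Bob computes
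\begin{align}
\tilde\rho_\ell=\frac{(\bY)_{J_\ell}}\mu,\qquad
\hat\rho_\ell=\tilde\rho_\ell-\frac1\mu\sum_{j\ne\ell}\tilde\rho_j\,q((\bX_j)_{J_\ell}).
\end{align}

\begin{proposition}\label{pr:two}
As $k/d^2\to\infty$, with suitable $k_1$ and $k_2$ this estimator uses at most $k$ bits, is unbiased, and has normalized risk at most $\sigma^2+o(1)$, uniformly in $\Rho$.
\end{proposition}
\begin{proof}
Take $k_2\to\infty$ with $k_2=o(k/d^2)$, and $k_1=\lfloor k/d-dk_2\rfloor$. The distortion $D$ of $q$ then tends to zero. So does the variance $\nu$ of the maximum, and $\mu^2=\frac{2k\ln2}d(1+o(1))$; see~\cite[Theorem~1]{HS}. Write $\mu\hat\rho_\ell$ as the sum of $\rho_\ell X_\ell$, $\sigma Z$ and the terms $\rho_jX_j-\tilde\rho_jq(X_j)$ for $j\ne\ell$, all evaluated at sample $J_\ell$. These are independent, since $\tilde\rho_j$ depends only on block $j$. The $j$-th term has mean zero and variance $\rho_j^2D+(1-D)\Var\tilde\rho_j$, where $\Var\tilde\rho_j\le(1+\nu)/\mu^2$. Hence $\E\hat\rho_\ell=\rho_\ell$, and
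\[
\mu^2\Var\hat\rho_\ell\le\nu+\sigma^2+D+d(1+\nu)/\mu^2=\sigma^2+o(1).\qedhere
\]
\end{proof}

\section{Optimality for many encoders}\label{s:many}
We return to separate encoders, and show that the common-sample estimators cannot be improved when each individual correlation is small.

\begin{theorem}\label{thm:conv}
Let $h>0$, and suppose that $\epsilon\triangleq(\|\Rho^0\|_\infty+3h)/\sigma_0^2\le1/8$. Then every $k$-bit scheme and every estimator satisfy
\begin{align}\label{eq:conv}
\sup\E\|\hat\Rho-\Rho\|^2\ge\frac{d^2\,\Psi(\Rho^0)}{(1+2\epsilon)^2\,2k\ln2+4\pi^2d^2/h^2},
\end{align}
where the supremum is over $\Rho\in\Theta(\Rho^0,h)$ with $\|\Rho\|\ge\|\Rho^0\|$.
\end{theorem}
The proof occupies the next two subsections.

\begin{corollary}\label{cor:global}
Fix $v\in(0,1]$. If $d\to\infty$ and $k/d^2\to\infty$, then $r_k(\Theta_v)\to\psi(v)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:ach}. For the lower bound, let all the entries of $\Rho^0$ equal $\sqrt{(1-v)/d}$, and let $h=(d^2/k)^{1/4}$. The supremum in~\eqref{eq:conv} is then over a subset of $\Theta_v$. Furthermore $\epsilon\to0$, $d^2/h^2=o(k)$, and $\Psi(\Rho^0)=\psi(v)$ by Proposition~\ref{pr:Psi}.
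\end{proof}

Combining Theorem~\ref{thm:conv} with Proposition~\ref{pr:localach} gives the local version.
\begin{corollary}\label{cor:local}
If $\|\Rho^0\|_\infty<\sigma_0^2/8$, then
\begin{align}
\frac{\Psi(\Rho^0)}{(1+2\|\Rho^0\|_\infty/\sigma_0^2)^2}
&\le\lim_{h\to0}\liminf_{k\to\infty}r_k(\Theta(\Rho^0,h))\nonumber\\
&\le\lim_{h\to0}\limsup_{k\to\infty}r_k(\Theta(\Rho^0,h))\le\Psi(\Rho^0).
\end{align}
\end{corollary}

\begin{remark}
Some condition on the size of the entries is necessary. For $d=1$ we have $\Psi=\psi(\sigma^2)$, whereas a binning scheme in~\cite{HLPS} attains the local normalized risk $\sigma^4$.
\end{remark}

\subsection{A Fisher information inequality}
When Bob estimates $\rho_\ell$, he faces the noise $\sum_{j\ne\ell}\rho_j\bX_j+\sigma\bZ$, about which he knows $M_{-\ell}$. We need an upper bound on the Fisher information of this noise. Its conditional covariance only gives a lower bound. Indeed, if $M_j$ confines $\bX_j$ to the vicinity of a few well separated points, then the covariance is large, yet Bob may be able to tell from $\bY$ which point occurred. The next theorem bounds the Fisher information in terms of the uncertainty that would remain in each summand if it were observed alone in noise.

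\begin{theorem}\label{thm:stam}
Let $(\bU_1,T_1),\ldots,(\bU_m,T_m)$ be independent pairs, where the $\bU_j\in\mathbb{R}^n$ have finite second moments, and let $T=(T_1,\ldots,T_m)$. Let $\bZ\sim\mathcal N(0,t\Id)$ and $\bZ_j\sim\mathcal N(0,t_j\Id)$ be independent of these pairs, where $t,t_j>0$ and
\begin{align}\label{eq:l2}
\sum_{j=1}^mt_j^2\le t^2 .
\end{align}
Then
\begin{align}\label{eq:stam}
\JJ\Big(\sum_j\bU_j+\bZ\,\Big|\,T\Big)\preceq\Big(t\Id+\sum_j\mmse(\bU_j|\bU_j+\bZ_j,T_j)\Big)^{-1}.
\end{align}
\end{theorem}
\begin{proof}
Subtracting $\E(\bU_j|T_j)$ from $\bU_j$ changes neither side, so assume that these conditional means vanish. The claim does not involve the joint law of the noises. We may therefore take $\bZ_j$ and $\bZ$ to be the values at times $t_j$ and $t$ of a single Brownian motion, independent of the pairs. In this proof only, write $\bY=\sum_j\bU_j+\bZ$ and $\bS=t^{-1}\E(\bZ|\bY,T)$, and let $\JJ=\E\bS\bS^T$. Set
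\begin{align}
C_j&=\E\bU_j\bU_j^T, & D_j&=\mmse(\bU_j|\bU_j+\bZ_j,T_j),\\
C&=t\Id+\sum_jC_j, & D&=t\Id+\sum_jD_j .
\end{align}

Fix $a\in\mathbb{R}^n$, and let $g_j=\E(a^T\bU_j|\bU_j+\bZ_j,T_j)$. Then
\begin{align}\label{eq:gmom}
\E g_j=0,\qquad\E g_j^2=a^T(C_j-D_j)a,\qquad\E\bZ_jg_j=D_ja .
\end{align}
To verify the last identity, let $e_j=a^T\bU_j-g_j$. This error is orthogonal to $\bU_j+\bZ_j$, and $\bZ_j$ is independent of $\bU_j$. Hence $\E\bZ_jg_j=-\E\bZ_je_j=\E\bU_je_j=D_ja$.

By~\eqref{eq:gmom}, we have the orthogonal decomposition
\begin{align}\label{eq:decomp}
g_j=t_j^{-1}a^TD_j\bZ_j+h_j(\bZ_j)+\zeta_j,\qquad\zeta_j=g_j-\E(g_j|\bZ_j),
\end{align}
where $h_j(\bZ_j)$ is orthogonal to all affine functions of $\bZ_j$. Define
\begin{align}
\xi=\sum_j\zeta_j+\sum_j\E(h_j(\bZ_j)|\bZ).
\end{align}
Given the Brownian motion, the $\zeta_j$ are independent with mean zero. They are therefore orthogonal to each other and to the second sum. Next, corresponding entries of $\bZ_j$ and $\bZ$ have correlation $\sqrt{t_j/t}$. By Mehler's formula, conditioning on $\bZ$ multiplies the Hermite coefficients of degree $p$ by $(t_j/t)^{p/2}$. Since $h_j$ contains only degrees $p\ge2$, its $L^2$ norm is multiplied by at most $t_j/t$. The triangle and Cauchy--Schwarz inequalities, together with~\eqref{eq:l2}, give
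\begin{align}
\E\xi^2&\le\sum_j\E\zeta_j^2+\Big(\sum_j\frac{t_j}t\sqrt{\E h_j^2}\Big)^2\nonumber\\
&\le\sum_j\left(\E\zeta_j^2+\E h_j^2\right)\le\sum_j\E g_j^2=a^T(C-D)a .\label{eq:xi}
\end{align}

We now condition on $(\bY,T)$. This pair is a function of $(\bU_j+\bZ_j,T_j)$, of $\bZ-\bZ_j$, and of the pairs with indices other than $j$. The last two are jointly independent of $(\bU_j,T_j,\bZ_j)$, and so
\begin{align}
\E(a^T\bU_j|\bY,T)=\E(g_j|\bY,T).
\end{align}
Also, $\bZ_j$ is independent of $(\bY,T)$ given $\bZ$. Thus the first two terms in~\eqref{eq:decomp} may be conditioned on $\bZ$ first, and $\E(\bZ_j/t_j|\bZ)=\bZ/t$. Summing over $j$ and adding $\E(a^T\bZ|\bY,T)=t\,a^T\bS$, we obtain
\begin{align}
a^T\bY=a^TD\bS+\E(\xi|\bY,T).
\end{align}
Finally, $\E\bY\bY^T=C$ and $\E\bY\bS^T=t^{-1}\E\bY\bZ^T=\Id$. By~\eqref{eq:xi},
\begin{align}
a^T(C-2D+D\JJ D)a=\E(a^T\bY-a^TD\bS)^2\le a^T(C-D)a .
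\end{align}
As $a$ was arbitrary, $D\JJ D\preceq D$, which is~\eqref{eq:stam}.
\end{proof}

\begin{remark}
Splitting $\bZ$ into independent parts and applying the matrix Stam inequality~\cite{Stam,Zamir} gives~\eqref{eq:stam} under the stronger condition $\sum_jt_j\le t$. For $d$ equal correlations, that condition lets each summand be observed at a signal-to-noise ratio of about $(1-\sigma^2)/\sigma^2$, which does not vanish. Under~\eqref{eq:l2} the ratio is smaller by a factor of $\sqrt d$. This is what makes the converse asymptotically exact.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:conv}}
Fix deterministic encoders that satisfy~\eqref{eq:budget}. For $\gamma>0$, write
\begin{align}\label{eq:VW}
\bX_\ell=\frac{\sqrt\gamma\,\bV+\bW}{\sqrt{1+\gamma}},
\end{align}
where $\bV$ and $\bW$ are independent standard normal vectors. Observing $\bV$ is equivalent to observing $\bX_\ell$ in white Gaussian noise at signal-to-noise ratio $\gamma$. We measure what $M_\ell$ adds to this observation by the matrix
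\begin{align}
A_\ell(\gamma)\triangleq\Cov\big(\E(\bW|\bV,M_\ell)\big).
\end{align}
Then $0\preceq A_\ell(\gamma)\preceq\Id$, and
\begin{align}\label{eq:mmseA}
\mmse(\bX_\ell|\bV,M_\ell)=\frac{\Id-A_\ell(\gamma)}{1+\gamma}.
\end{align}
The following two lemmas relate $A_\ell$ to the cost of a message and to its value for estimation.

\begin{lemma}\label{lm:cost}
For every $\gamma>0$,
\begin{align}\label{eq:logdet}
\tr A_\ell(\gamma)\le-\ln\det(\Id-A_\ell(\gamma))\le2H(M_\ell).
\end{align}
Furthermore,
\begin{align}\label{eq:area}
\int_0^\infty\tr A_\ell(e^u-1)\,du\le2H(M_\ell).
\end{align}
\end{lemma}
\begin{proof}
We have $\mmse(\bW|\bV,M_\ell)=\Id-A_\ell(\gamma)$. Since the Gaussian distribution maximizes entropy for a given covariance,
\begin{align}
H(M_\ell)\ge I(M_\ell;\bW|\bV)\ge-\tfrac12\ln\det(\Id-A_\ell(\gamma)).
\end{align}
The first inequality in~\eqref{eq:logdet} is $x\le-\ln(1-x)$, applied to the eigenvalues.

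For~\eqref{eq:area} we use the identity of Guo, Shamai and Verd\'u~\cite{GSV}: if $\bX$ has finite second moments and $\bG$ is an independent standard normal vector, then $I(\bX;\sqrt\gamma\bX+\bG)=\frac12\int_0^\gamma\tr\mmse(\bX|\sqrt g\bX+\bG)\,dg$. Applying it with and without conditioning on $M_\ell$, and using~\eqref{eq:mmseA},
\begin{align}
H(M_\ell)\ge I(M_\ell;\bV)=I(\bX_\ell;\bV)-I(\bX_\ell;\bV|M_\ell)=\frac12\int_0^\gamma\frac{\tr A_\ell(g)}{1+g}\,dg .
\end{align}
Substitute $g=e^u-1$ and let $\gamma\to\infty$.
\end{proof}

\begin{lemma}\label{lm:fisher}
Let $\gamma>0$ be such that $t\triangleq\sigma^2-\rho_\ell^2/\gamma>0$. Let $\bY'=\sum_{j\ne\ell}\rho_j\bX_j+\sqrt t\,\bG$, where $\bG$ is an independent standard normal vector. Then
\begin{align}
F_\ell(\Rho)\le(1+\gamma)\tr\big(A_\ell(\gamma)\,\JJ(\bY'|M_{-\ell})\big).
\end{align}
\end{lemma}
\begin{proof}
We embed the model in a larger one with a parameter $\theta$ near zero. Let $\bW$ and $\bG$ be jointly Gaussian standard normal vectors with $\E\bW\bG^T=\theta\Id$. Let the pair $(\bW,\bG)$, the vector $\bV$, and the $\bX_j$ for $j\ne\ell$ be independent. Define $\bX_\ell$ by~\eqref{eq:VW}, and set
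\begin{align}
\bY=\bY'+\rho_\ell\sqrt{1+1/\gamma}\;\bV .
\end{align}
The entries of $\bY$ have unit variance by the choice of $t$. Hence $(\bX_1,\ldots,\bX_d,\bY)$ follows~\eqref{eq:model}, with $\rho_\ell$ replaced by $\rho_\ell+\theta\sqrt{t/(1+\gamma)}$ and the other correlations unchanged. The score of the larger model at $\theta=0$ is $\bW^T\bG$. Therefore
\begin{align}\label{eq:score}
F_\ell(\Rho)=\frac{1+\gamma}t\,\E\big(\E(\bW^T\bG|M,\bY)\big)^2,
\end{align}
with all expectations taken at $\theta=0$.

The right side can only increase if we condition on $(\bV,M_\ell,\bY',M_{-\ell})$, which determines $(M,\bY)$. At $\theta=0$ the triples $(\bW,\bV,M_\ell)$ and $(\bG,\bY',M_{-\ell})$ are independent. The new conditional expectation is thus the inner product of the independent vectors $\E(\bW|\bV,M_\ell)$ and $\E(\bG|\bY',M_{-\ell})$. Their second moment matrices are $A_\ell(\gamma)$ and $t\,\JJ(\bY'|M_{-\ell})$, and the claim follows.
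\end{proof}

We can now prove the theorem. Changing the signs of some covariates if necessary, assume that the entries of $\Rho^0$ are nonnegative. Draw the $\rho_\ell$ independently from the sine priors on $(\rho^0_\ell,\rho^0_\ell+h/\sqrt d)$. Every $\Rho$ in this box satisfies $\|\Rho-\Rho^0\|\le h$ and $\|\Rho^0\|^2\le\|\Rho\|^2\le\|\Rho^0\|^2+3h$. In particular,
\begin{align}
\sigma^2\ge(1-\epsilon)\sigma_0^2,\qquad\|\Rho\|_\infty\le\epsilon\sigma_0^2,\qquad\rho_\ell^2\le\epsilon^2\sigma_0^2 .
\end{align}
Take $\gamma=2\epsilon$, write $A_j=A_j(\gamma)$, and define
\begin{align}
N=\sigma_0^2\Id+\sum_{j=1}^d(\rho_j^0)^2(\Id-A_j).
\end{align}
These matrices do not depend on $\Rho$.

Fix $\ell$, and fix $\Rho$ in the box. The variance $t$ in Lemma~\ref{lm:fisher} satisfies $t\ge(1-\frac32\epsilon)\sigma_0^2$. We apply Theorem~\ref{thm:stam} to the pairs $(\rho_j\bX_j,M_j)$, $j\ne\ell$, with $t_j=\rho_j^2/\gamma$. Condition~\eqref{eq:l2} holds because
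\begin{align}
\Big(\sum_jt_j^2\Big)^{1/2}\le\frac{\|\Rho\|_\infty\|\Rho\|}{\gamma}\le\frac{\sigma_0^2}2\le t .
\end{align}
Each summand is observed at signal-to-noise ratio $\gamma$, so by~\eqref{eq:mmseA},
\begin{align}
\JJ(\bY'|M_{-\ell})\preceq(1+\gamma)\Big((1+\gamma)t\,\Id+\sum_{j\ne\ell}\rho_j^2(\Id-A_j)\Big)^{-1}.
\end{align}
The matrix being inverted dominates $N$. Indeed, $\rho_j\ge\rho_j^0$ for all $j$, the missing $\ell$-th term is at most $\rho_\ell^2\Id$, and since $\epsilon\le1/8$,
\begin{align}
(1+\gamma)t-\rho_\ell^2\ge\left((1+2\epsilon)(1-\tfrac32\epsilon)-\epsilon^2\right)\sigma_0^2
=\left(1+\tfrac12\epsilon-4\epsilon^2\right)\sigma_0^2\ge\sigma_0^2 .
\end{align}
Lemma~\ref{lm:fisher} now shows that throughout the box,
\begin{align}\label{eq:Fbound}
F_\ell(\Rho)\le(1+2\epsilon)^2\tr(A_\ell N^{-1}).
\end{align}

It remains to turn these matrices into a design. Let $e_1,\ldots,e_n$ be an orthonormal eigenbasis of $N$, and define rate vectors $\bu_1,\ldots,\bu_n$ by
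\begin{align}
(\bu_i)_\ell=-\ln\left(e_i^T(\Id-A_\ell)e_i\right)\ge0 .
\end{align}
By Hadamard's inequality, \eqref{eq:logdet} and~\eqref{eq:budget},
\begin{align}\label{eq:cost}
\sum_i\|\bu_i\|_1\le-\sum_\ell\ln\det(\Id-A_\ell)\le2k\ln2 .
\end{align}
The $i$-th eigenvalue of $N$ is $e_i^TNe_i=\sigma_0^2+\sum_j(\rho_j^0)^2e^{-(\bu_i)_j}$. Hence
\begin{align}
\tr(A_\ell N^{-1})=\sum_i\frac{e_i^TA_\ell e_i}{e_i^TNe_i}=\sum_if_\ell(\bu_i;\Rho^0).
\end{align}
Apply~\eqref{eq:vt} to each coordinate, conditionally on the others. By~\eqref{eq:Fbound}, the risk averaged over the prior is at least
\begin{align}
\sum_{\ell=1}^d\frac1{4\pi^2d/h^2+(1+2\epsilon)^2\sum_if_\ell(\bu_i;\Rho^0)} .
\end{align}
Using~\eqref{eq:append} with $b=4\pi^2d/h^2$ and $n_i=(1+2\epsilon)^2$, and then~\eqref{eq:cost}, gives~\eqref{eq:conv}. \qed

\section{Weak noise}\label{s:weak}
Theorem~\ref{thm:conv} says nothing when $d$ is fixed and $v$ is very small. In this regime the logarithm in~\eqref{eq:psismall} is necessary for another reason. To cancel $\rho_j\bX_j$ down to the level of the noise, Bob needs to know $\bX_j$ at resolution $\sigma/|\rho_j|$. Alice~$j$ does not know this resolution, and by~\eqref{eq:area} she has to divide her bits among about $\ln(1/v)$ possible scales.

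\begin{theorem}\label{thm:weak}
Let $d\ge3$, $0<v<1$ and $L=\ln(1/v)$. Then
\begin{align}
\liminf_{k\to\infty}r_k(\Theta_v)\ge\left(1-\frac2d\right)v\,\big(L-\ln(1+L)-1\big).
\end{align}
\end{theorem}
\begin{proof}
Fix $\gamma\in(0,1)$, and let $t_0=(1-\gamma)v$, $\delta^2=\gamma v/(d+1/\gamma)$ and $u_0=\ln(1+L)$. We use the following prior. Draw an ordered pair $(i,j)$ of distinct indices uniformly, and independently draw $u$ uniformly from $[u_0,L]$. Let $\rho_j,\rho_i\ge0$ be given by
\begin{align}
\rho_j^2=t_0(e^u-1),\qquad\rho_i^2=1-v-\rho_j^2,
\end{align}
which is possible since $\rho_j^2\le1-v$. Draw the other $d-2$ correlations independently from the sine prior on $(0,\delta)$. Then $\Rho\in\Theta_v$.

Let $\ell\notin\{i,j\}$. The variance $t$ in Lemma~\ref{lm:fisher} satisfies $t\ge v-(d+1/\gamma)\delta^2=t_0$. By~\eqref{eq:Jmono}, \eqref{eq:J} and~\eqref{eq:mmseA},
\begin{align}
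\JJ(\bY'|M_{-\ell})&\preceq\JJ(\rho_j\bX_j+\sqrt{t_0}\,\bG\,|\,M_j)\nonumber\\
&=\frac1{t_0}\left(e^{-u}\Id+(1-e^{-u})A_j(e^u-1)\right).
\end{align}
Since $A_\ell(\gamma)\preceq\Id$, Lemma~\ref{lm:fisher} and~\eqref{eq:logdet} give
\begin{align}\label{eq:Fweak}
F_\ell(\Rho)\le\frac{1+\gamma}{t_0}\left(2e^{-u}H(M_\ell)+\tr A_j(e^u-1)\right).
\end{align}
Now choose $\ell$ uniformly from $[d]\setminus\{i,j\}$, so that each of $\ell$ and $j$ is uniform on $[d]$. By~\eqref{eq:area} and~\eqref{eq:budget}, the mean of the right side of~\eqref{eq:Fweak} is at most
\begin{align}
\bar F=\frac{1+\gamma}{t_0}\cdot\frac{2k\ln2}d\cdot\frac{1+e^{-u_0}}{L-u_0}.
\end{align}
By~\eqref{eq:vt} and Jensen's inequality, the risk averaged over the prior is at least $(d-2)/(\bar F+4\pi^2/\delta^2)$. Letting $k\to\infty$ and then $\gamma\to0$, we get
\begin{align}
\liminf_{k\to\infty}r_k(\Theta_v)\ge\left(1-\frac2d\right)v\,\frac{L-u_0}{1+e^{-u_0}} .
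\end{align}
The last fraction equals $(L-u_0)(1-\frac1{L+2})$, which is at least $L-u_0-1$.
\end{proof}

Together, the two lower bounds show that $\psi$ is accurate at all noise levels simultaneously.
\begin{corollary}
As $d\to\infty$, uniformly in $v\in(0,1]$,
\begin{align}
\left(1-O\left(\frac{\ln\ln d}{\ln d}\right)\right)\psi(v)\le\liminf_{k\to\infty}r_k(\Theta_v)\le\limsup_{k\to\infty}r_k(\Theta_v)\le\psi(v).
\end{align}
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:ach}. If $v\ge d^{-1/4}$, apply Theorem~\ref{thm:conv} with equal correlations, and let $k\to\infty$ and then $h\to0$. This gives the lower bound $\psi(v)/(1+2d^{-1/4})^2$. If $v<d^{-1/4}$ then $L>\frac14\ln d$, and the claim follows from Theorem~\ref{thm:weak} and~\eqref{eq:psismall}.
\end{proof}

\section{Conclusions}
We have asked whether the advantage of joint over scalar correlation estimation found in~\cite{HS} requires the covariates to be encoded together. For many independent covariates the answer is given by $\psi$. Separate encoders obtain none of the advantage when the covariates explain at most half of the variance, and only part of it otherwise. In both cases independent quantization followed by regression is asymptotically minimax, so binning and structured codes bring no first-order improvement. A second round of communication restores the full advantage.

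Our constants are exact only in the limit of many encoders or small correlations. The minimax risk for a fixed $d$ remains open, and for $d=2$ we do not know whether the factor $\ln(1/v)$ is necessary. Correlated covariates are another open case, since Theorem~\ref{thm:stam} uses the independence of the summands. It would also be interesting to know whether condition~\eqref{eq:l2} can be relaxed further.

\appendix
\section{Appendix}
\subsection{Proof of Proposition~\ref{pr:Psi}}\label{apn:Psi}
Write $w_\ell=\rho_\ell^2$, $x_\ell=1-e^{-u_\ell}$ and $c=\sum_\ell w_\ell x_\ell$, so that $f_\ell=x_\ell/(1-c)$. Applying the Cauchy--Schwarz inequality to the sum over $\ell$ in~\eqref{eq:Psi}, we see that
\begin{align}\label{eq:crit}
\text{if}\quad\kappa\sum_\ell f_\ell(\bu;\Rho)\le\|\bu\|_1\ \text{ for all }\bu,\quad\text{then}\quad\Psi(\Rho)\ge\kappa .
\end{align}

(i) A single block with equal rates gives $\Psi(\Rho)\le\psi(\sigma^2)$. Suppose the $w_\ell$ are equal, and define $\bar u$ by $e^{-\bar u}=\frac1d\sum_\ell e^{-u_\ell}$. By Jensen's inequality $d\bar u\le\|\bu\|_1$, and hence
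\begin{align}
\sum_\ell f_\ell=\frac d{\sigma^2+1/(e^{\bar u}-1)}\le\frac{d\bar u}{\psi(\sigma^2)}\le\frac{\|\bu\|_1}{\psi(\sigma^2)} .
\end{align}
Now use~\eqref{eq:crit}.

(ii) Suppose first that $d\|w\|^2\le\sigma^4$. Let $\beta=c/(1-c)$, $y_\ell=(x_\ell-c)/(1-c)<1$ and $y_\ell^+=\max\{y_\ell,0\}$. Then
\begin{align}
f_\ell-u_\ell=\big(\beta-\ln(1+\beta)\big)+\big(y_\ell+\ln(1-y_\ell)\big)\le\frac{\beta^2-(y_\ell^+)^2}2 .
\end{align}
Since $\sum_\ell w_\ell=1-\sigma^2$,
\begin{align}
\sigma^2\beta=\sum_\ell w_\ell y_\ell\le\|w\|\,\|y^+\|\le\frac{\sigma^2}{\sqrt d}\,\|y^+\| .
\end{align}
Thus $d\beta^2\le\|y^+\|^2$, and $\sum_\ell(f_\ell-u_\ell)\le0$. By~\eqref{eq:crit} and part~(i), $\Psi(\Rho)=1$.

Suppose now that $d\|w\|^2>\sigma^4$. Take $x_\ell=sz_\ell$, where $z_\ell=1/\sqrt d+w_\ell/\|w\|$ and $s>0$ is small. Then
\begin{align}
\sum_\ell(f_\ell-u_\ell)&=s^2\Big(\sum_\ell z_\ell\sum_jw_jz_j-\frac12\|z\|^2\Big)+O(s^3)\nonumber\\
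&=s^2\Big(1+\frac{1-\sigma^2}{\sqrt d\,\|w\|}\Big)\big(\sqrt d\,\|w\|-\sigma^2\big)+O(s^3),
\end{align}
which is positive for small $s$. Fix such a rate vector $\bu$, and apply~\eqref{eq:append} with $b=1$ to the design consisting of the single pair $(\eta,\bu)$. For small $\eta>0$,
\begin{align}
\Psi(\Rho)\le\frac{d+\eta\|\bu\|_1}{d^2}\sum_\ell\frac1{1+\eta f_\ell}
=1-\frac\eta d\sum_\ell(f_\ell-u_\ell)+O(\eta^2)<1 .
\end{align}

\subsection{Deterministic encoders}\label{apn:det}
We show that Corollary~\ref{cor:global} also holds without shared randomness. Fix $u,\eta>0$. By the Gaussian rate-distortion theorem~\cite{CT}, for some $m$ there is a quantizer $q$ of a standard normal vector $\bX\in\mathbb{R}^m$ that uses at most $m(u+\eta)/(2\ln2)$ bits and has $\E\|\bX-q(\bX)\|^2\le me^{-u}$. We may assume that $\E(\bX|q(\bX))=q(\bX)$. Let $A=\Cov q(\bX)$ and $\alpha=\tr A$. Then $A\preceq\Id$ and $\alpha\ge m(1-e^{-u})$, so
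\begin{align}
\tr A^2\le\alpha,\qquad\tr\big(A(\Id-A)\big)\le\alpha-\alpha^2/m\le\alpha e^{-u}.
\end{align}

Each Alice quantizes the same $B=\lfloor2k\ln2/(dm(u+\eta))\rfloor$ blocks of length $m$. For one block, and a fixed vector $b\in\mathbb{R}^d$, consider
\begin{align}
\hat\rho_\ell(b)=b_\ell+\frac1\alpha\,q(\bX_\ell)^T\Big(\bY-\sum_jb_j\,q(\bX_j)\Big).
\end{align}
This has mean $\rho_\ell$. The vectors $\rho_j\bX_j-b_jq(\bX_j)$ are independent, with mean zero and covariance $\rho_j^2(\Id-A)+(\rho_j-b_j)^2A$. Treating the term $j=\ell$ separately, we obtain
\begin{align}
\sum_\ell\Var\hat\rho_\ell(b)\le\frac d\alpha\left(\sigma^2+\|\Rho\|^2e^{-u}+\|\Rho-b\|^2\right)+C_q\left(1+\|b\|^2\right),
\end{align}
where $C_q$ depends only on $q$.

Let $d\to\infty$ and $k/d^2\to\infty$, so that $B/d\to\infty$. Bob averages $\hat\Rho(0)$ over the first $\lceil\sqrt{Bd}\,\rceil$ blocks, and obtains a preliminary estimate $\tilde\Rho$ with $\E\|\tilde\Rho-\Rho\|^2\to0$. He then averages $\hat\Rho(\tilde\Rho)$ over the remaining $B(1-o(1))$ blocks. The result is unbiased, and its normalized risk is at most
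\begin{align}
(u+\eta)\left(\sigma^2+\frac1{e^u-1}\right)+o(1),
\end{align}
uniformly in $\Rho$. Since $u$ and $\eta$ were arbitrary, the claim follows.

\end{document}
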